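# Two Constructive Methods for Designing Threshold Networks with Few Nonzero Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaldi and Guenin proved that their SHIFT algorithm builds a network with one hidden layer of threshold units for any task with $p$ binary input vectors of dimension $n$. Their proof bounds the number of nonzero weights by $O(np)$. We give two methods that need far fewer weights for the same architecture. CHOP runs in polynomial time and uses at most $(2+o(1))p$ nonzero weights on every binary task. SLAB uses $O(p/\log p)$ nonzero weights, and $O(p)$ bits in all, on every binary task with $p\ge 2^{C\log^3(n+1)}$. In that range both of its bounds are optimal up to a constant factor for every set of inputs, even among networks of arbitrary depth.

**Keywords**: Threshold units, single hidden layer, constructive algorithms, nonzero weights, description length.

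## 1 Introduction

A constructive algorithm enlarges a network until all training examples are classified correctly. Amaldi and Guenin [1, Theorem 3.1] showed that their SHIFT algorithm reaches this goal with a single hidden layer whenever the inputs are binary. Each new unit is guaranteed to remove one error and may read all $n$ inputs, so a task with $p$ examples gets $O(np)$ weights. Their aim, however, is a network with few free parameters. We ask how many are really needed.

Several partial answers are known. Repeated halving isolates some input vector with $\log p$ coordinates, as in recursive teaching [6], and this gives $O(p\log p)$ weights. Baum [4] obtains $O(p+n)$ weights for inputs in general position, but at most $2n$ binary vectors can be in general position. Counting shows that order $p/\log p$ weights are necessary [5]. This order is reached on specially designed sets of inputs [11, 14], and by Boolean circuits of unbounded depth when $n=O(p/\log p)$ [2].

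The closest result for one hidden layer is due to Johnston [10], who covers any subset of $\{0,1\}^n$ exactly by $O(2^n/n^2)$ hyperplanes. This yields $O(2^n/n)$ weights, which is $O(p/\log p)$ only when the task contains a constant fraction of the cube.

Our main result, Theorem 4.1, is that one hidden layer and $O(p/\log p)$ nonzero weights suffice for arbitrary binary inputs and arbitrary targets, once $p$ exceeds a quasi-polynomial in $n$. Each weight is described by $O(\log p)$ bits. Theorem 3.1 gives a linear bound with no condition on $p$ and $n$.

Section 2 collects the tools. Sections 3 and 4 present the two algorithms and bound the size of their networks. Section 5 gives the lower bounds, and Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Global strategy

A *binary task* is a set $X\subseteq\{0,1\}^n$ of $p$ inputs with targets $f:X\to\{-1,1\}$. We put $N=n+1$ and $\hat x=(1,x)$, and write $d(x,y)$ for the Hamming distance. The symbol $\log$ means $\log_2$, so $\log p\le n$. Implied constants are absolute.

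A *form* is an affine function $u$ of the input, and a *unit* is an indicator $[u\ge0]$. The threshold counts as a weight. The *vertex unit* $[-d(x,z)\ge0]$ is ON only at $z$.

Both algorithms follow the sequential strategy of Marchand, Golea and Ruján [12], but add several units at a time. A *block* $h$ is an integer combination of units. It is *safe* if $fh\ge0$ on all inputs that are still unsettled, and it then *settles* those on which $h\ne0$.

Suppose that safe blocks $h_1,\dots,h_k$ settle $X$ in this order. Let $\Lambda$ be the least power of two exceeding the sum of the absolute values of all their coefficients. At each input, the first nonzero term of

$$\sum_{i=1}^k\Lambda^{k-i}h_i \tag{1}$$

outweighs the rest. Hence (1) has sign $f$ on $X$, and we take it as the total input of the output unit.

The *rank* $\operatorname{rk}W$ of $W\subseteq X$ is the dimension of the span of $\{\hat x:x\in W\}$. Some $\operatorname{rk}W-1$ coordinates distinguish the points of a nonempty $W$, so $\operatorname{rk}W>\log|W|$. The *density* of a nonempty set $Z$ is

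$$a(Z)=\max_{\emptyset\ne W\subseteq Z}\frac{|W|}{\operatorname{rk}W}.$$

A *$\tau$-core* of $Z$ is a subset $W$, possibly empty, that maximizes $|W|-\tau\operatorname{rk}W$. It satisfies $|W|\ge\tau\operatorname{rk}W$. Since rank is subadditive, every $W'\subseteq Z\setminus W$ satisfies $|W'|\le\tau\operatorname{rk}W'$.

### 2.2 Single units and flats

A *flat* is a set $\{x\in X:\hat x\in U\}$, where $U$ is a linear subspace. We write $\operatorname{cl}W$ for the smallest flat containing $W$.

Whenever precision is discussed we assume $N\le p$. A unit is *tame* if its weights are integers bounded by $p^{O(1)}$. Each unit below undergoes a bounded number of transformations, so the exponent remains absolute. A flat $F$ is *sharp* if some form $\ell$, with coefficients bounded by $8pN^2$, vanishes on $F$ and has $|\ell|\ge1$ on $X\setminus F$.

**Lemma 2.1** *(a) On a set of rank $r$, any unit agrees with a unit having at most $r$ nonzero weights. Tameness can be preserved.*

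*(b) If $F$ is sharp and $T$ is tame, then $1_FT$ is, on $X$, a difference of two tame units. If $F$ is cut out by $k$ literals, each of the two has at most $k+1$ more nonzero weights than $T$.*

PROOF Suppose a real form has coefficients bounded by $p^{O(1)}$ and absolute value at least $p^{-O(1)}$ on a set. Scaling and rounding make it tame, without changing its signs there or creating nonzero weights. Conversely, replacing an integer form $u$ by $2u+1$ keeps the unit and ensures $|u|\ge1$ on the cube.

(a) In the matrix with rows $\hat x$, choose $r$ columns spanning the largest volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Substitute these combinations into $u$.

(b) With $M=2\|u\|_1$, we have $1_F[u\ge0]=[M\ell+u\ge0]-[M\ell-1\ge0]$ on $X$. For literals, let $\ell$ count those that are violated. □

The *height* $\psi(F)$ of a flat is $\operatorname{rk}F+\log_N v$. Here $v$ is the least volume of a parallelepiped spanned by a basis chosen from $\{\hat x:x\in F\}$, and $\psi(\emptyset)=0$.

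**Lemma 2.2** *We have $\operatorname{rk}F\le\psi(F)$ and $\psi(\operatorname{cl}(F\cup W))\le\psi(F)+2\operatorname{rk}W$. If no flat containing $F$ has smaller height, then $F$ is sharp.*

PROOF The Gram determinant $v^2$ is a positive integer, which gives the first inequality. Adjoining a point at distance $\delta>0$ from the span raises the height by at most $1+\log_N\delta\le3/2$, which gives the second.

Under the last hypothesis, every point of $X\setminus F$ therefore has $\delta\ge1/N$. Let $\ell$ be a standard Gaussian vector orthogonal to the span. With probability at least $3/4$ we have $|\ell|\ge1/(4pN)$ on $X\setminus F$. With probability at least $1/2$ we have $\|\ell\|_1\le2N$. Take an outcome with both properties and multiply it by $4pN$. □

The next lemma is a weak form of the radial isotropic position of Barthe [3] and Forster [8].

**Lemma 2.3** *Let $a=a(Z)$. There is an invertible linear map under which the normalized images $e_x$ of the vectors $\hat x$ satisfy $\sum_{x\in Z}\langle e_x,v\rangle^2\le2a$ for every unit vector $v$.*

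PROOF Consider $\sum_{x\in Z}\ln(\hat x^{\top}Q\hat x)-2a\ln\det Q$ for $0\prec Q\preceq I$. Edmonds' theorem [7] says that a set of vectors splits into $k$ independent sets if each subset $W$ has at most $k\operatorname{rk}W$ elements. Split $Z$ in this way with $k=\lceil a\rceil<2a$, and complete each part to a basis by unit vectors.

Hadamard's inequality bounds the sum over $x$ from below by $k\ln\det Q$ minus a term independent of $Q$. The function thus tends to infinity as $\det Q\to0$, and it has a minimizer $Q$. Put $e_x=Q^{1/2}\hat x/\|Q^{1/2}\hat x\|$. The derivative along $Q^{1/2}(I-\epsilon vv^{\top})Q^{1/2}$ at $\epsilon=0^+$ equals $2a-\sum_x\langle e_x,v\rangle^2$, and it is nonnegative. □

## 3 The Chop algorithm

### 3.1 Description

To each $Y\subseteq X$ we attach a form $u_Y$. If $Y$ has no positive input, then $u_Y=0$. Otherwise choose $z\in Y$ with $f(z)=1$, and a form $\ell$ such that

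- $\ell(z)>0$ and $\ell\le0$ on $Y\setminus\{z\}$;
- the set $Y'=\{x\in Y:\ell(x)=0\}$ has rank $\operatorname{rk}Y-1$.

If deleting $z$ lowers the rank, take $\ell$ vanishing on $Y\setminus\{z\}$. If not, take a facet inequality of the convex hull of $Y\setminus\{z\}$ that $z$ violates. One exists because $z$ is a vertex of the cube. Put $u_Y=M\ell+u_{Y'}$, with $M$ so large that $u_Y$ has the sign of $\ell$ on $Y\setminus Y'$.

While the set $R$ of unsettled inputs is nonempty, CHOP adds the block $2[u_R>0]-[u_R\ge0]$. Both units are first shortened by Lemma 2.1(a).

### 3.2 An example

Take $n=3$ and let the vectors of even weight be positive. For $z=000$ we get $\ell=1-x_1-x_2-x_3$. Its three zeros are negative, so the first block settles four inputs. On the remaining four, the recursion can return $4(1-x_3)+2(1-x_2)+(1-x_1)$. This form is positive on $110$, $101$ and $011$ and vanishes on $111$, so the second block finishes the task.

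### 3.3 Convergence

**Theorem 3.1** *For any binary task, CHOP builds in polynomial time a consistent network with one hidden layer and at most $2p+O(p/\log p)$ nonzero weights.*

PROOF By induction on the rank, the points of $Y$ with $u_Y>0$ are positive, those with $u_Y=0$ are negative, and together they number at least $\operatorname{rk}Y$. Each block is therefore safe and settles at least $r=\operatorname{rk}R$ inputs. It uses at most $2r+2$ weights, including its output weights. Since $r>\log|R|$, there are at most $2p/\log p+\sqrt p$ blocks.

A violated facet is found by linear programming, as an optimal vertex of the polar polytope. Bit lengths add along the at most $N$ levels of the recursion, so they stay polynomial. □

## 4 The Slab algorithm

### 4.1 Description

To go below one weight per example, a unit with $r$ weights must account for about $r\log p$ examples. SLAB achieves this with large blocks of thin slabs, whose unwanted effects cancel.

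Call $B\subseteq X$ *spread* if there is $D\in[1,n]$ such that all Hamming distances in $B$ are at most $D$, and no $x\in B$ has more than $|B|/N^5$ points of $B$ within distance $D/256$.

The algorithm first splits $X$ into a sequence of spread parts and a few single points (Claim 1 below). It treats them in order. A single point is settled by a vertex unit.

A spread part $B$ is treated in rounds $r=N,N/2,N/4,\dots$. Let $R$ denote the current set of unsettled points of $B$. At the start of round $r$ it will have rank at most $r$. The round first chooses a flat $F$ of rank at most $r/16$ that minimizes $b_r=|R\setminus F|$. With $\theta=63/64$, it then performs the following steps for $i=0,1,2,\dots$

1. Put $\tau_i=400\,\theta^ib_r/r$. Replace $F$ by a flat of least height containing both $F$ and a $\tau_i$-core of $R\setminus F$. Put $Z=R\setminus F$.
2. If $|Z|<|B|/N^3$, settle $Z$ by vertex units and end the round.
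3. Otherwise add a block that settles at least $|Z|/32$ points of $Z$ and vanishes on all unsettled inputs outside $Z$ (Claims 4 and 5).

The partition and the blocks are shown to exist by probabilistic arguments. They can be found by finite search.

### 4.2 An example

The following task shows why the fan-in must vary from round to round. Let half of the inputs fill a subcube of dimension $k=\log(p/2)$, and let the others be scattered over a cube of dimension $n\gg k$. A hidden layer with $H$ units realizes at most $2^{O(Hk^2)}$ dichotomies of the subcube. Most targets therefore require $H=\Omega(p/\log^2p)$. A fully connected layer then has $\Omega(np/\log^2p)$ weights, even if its number of units is minimum.

SLAB instead settles the points outside a flat of low rank first. The many units needed inside that flat may then ignore most coordinates.

### 4.3 Convergence

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For any binary task with $\log p\ge C\log^3(n+1)$, SLAB builds a consistent network with one hidden layer and $O(p/\log p)$ nonzero weights. The hidden units are tame, and the output weights have the form $\pm2^e$ with $0\le e=O(p\log p)$. In particular, the network can be described with $O(p)$ bits.*

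PROOF We take $C$ large and establish five claims.

**Claim 1:** *$X$ can be split into a sequence of parts, of which $O(p/N^2)$ are single points. Every other part is spread, has at least $\sqrt p$ points, and lies in a subcube given by $O(\log^2N)$ literals that meets no later part.*

We use a sampling step related to the bit sampling of Indyk and Motwani [9]. Let $\varphi$ be a form with $0\le\varphi\le2n$ on the cube. Suppose that $\varphi\ge\beta\ge1/16$ on at least $|B|/N^6$ points of a set $B$. Call a point *low* if $\varphi\le34\beta/35$. Then some $O(\log N)$ literals retain at least $|B|2^{-O(\log^2N)}$ points of $B$, of which a fraction at most $N^{-3}$ are low.

To see this, let $\varphi_{\max}$ be the maximum of $\varphi$ on the cube. The function $\varphi/\varphi_{\max}$ is a convex combination of literals and the constant $1$. Draw $k$ of these independently, where $k$ is least with $(34/35)^k\le N^{-9}/2$. A point $x$ satisfies all of them with probability $(\varphi(x)/\varphi_{\max})^k$. Thus the number of survivors minus $N^3$ times the number of low survivors has expectation at least

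$$\Big(\frac{\beta}{\varphi_{\max}}\Big)^k\frac{|B|}{2N^6}\ \ge\ (32n)^{-k}\frac{|B|}{2N^6}.$$

Any draw that reaches the expectation will do.

Now let $|B|\ge2$, and let the smallest Euclidean ball containing $B$ have center $\mu$ and radius $\rho$. Then $1/4\le\rho^2\le n/4$. We prove the following statement.

> $(*)$ Some $O(\log N)$ literals retain at least $|B|2^{-O(\log^2N)}$ points of $B$. After a fraction at most $N^{-3}$ of these is deleted, the rest is spread or lies in a ball of squared radius $15\rho^2/16$.

On the cube, $\varphi_1(x)=\|x-\mu\|^2$ is a form. If fewer than $|B|/N^3$ points have $\varphi_1\ge3\rho^2/4$, delete them and $(*)$ holds. Otherwise sample with $\beta=3\rho^2/4$. This gives a set $B_1$ in which all but a fraction $N^{-3}$ of the points have $\varphi_1>\rho^2/2$. If those points form a spread set with $D=4\rho^2$, we are done.

If they do not, one of them, $z$, has at least $|B_1|/N^6$ points $x\in B_1$ within Euclidean distance $\rho/8$. These points satisfy $\langle x-\mu,z-\mu\rangle\ge3\rho^2/8$. Sample from $B_1$ with

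$$\varphi_2(x)=\langle x-\mu,z-\mu\rangle+\|z-\mu\|_1,\qquad \beta=3\rho^2/8+\|z-\mu\|_1 .$$

Since $\mu$ lies in the convex hull of $B$, the norm $\|z-\mu\|_1$ is an average of Hamming distances in $B$. It is thus at most $4\rho^2$, and $\beta/35\le\rho^2/8$. A survivor that is not low therefore has $\langle x-\mu,z-\mu\rangle>\rho^2/4$. Hence

$$\|x-\mu-(z-\mu)/4\|^2\le\rho^2-\rho^2/8+\rho^2/16,$$

and $(*)$ follows.

We split a set $B$ recursively, starting with $B=X$. While more than $|B|/N^3$ of its points remain, apply $(*)$ to the remaining points. List the deleted points as single parts. Then list the other retained points as one part if they are spread, and split them recursively if not. At the end, list the leftover points of $B$ singly.

Each level of recursion multiplies the squared radius by at most $15/16$ and the size by at least $2^{-O(\log^2N)}$. The depth is therefore $O(\log N)$, and all sets treated have at least $p2^{-O(\log^3N)}\ge\sqrt p$ points. Each level produces at most $2p/N^3$ single points. The literals chosen along a branch define the required subcube. ◇

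For Claims 2 to 4, fix a spread part $B$ and a set $Z\subseteq B$ with $m=|Z|\ge|B|/N^3$. Put

$$a=a(Z),\qquad L=\frac{\ln m}{40},\qquad \kappa=\frac{L}{5000},\qquad q=\frac\kappa a,\qquad J=\lceil3\log N\rceil .$$

For large $C$ we have $m\ge p^{1/3}$, $L\le N\le m^{1/100}$, $\kappa\ge1$ and $J\le L/2$. Also $m/N\le a\le m$. Hence $1/p\le q\le N^2/m$, and both $1/q$ and $m/N^2$ are $O(a/\log p)$.

For $h:Z\to\mathbb Z$, let $c(h)$ be the least number of terms $\pm T$, with $T$ tame, whose sum equals $h$ on $Z$. This cost is subadditive, and vertex units give $c(h)\le\|h\|_1$.

**Claim 2:** *There is a random set $S^*\subseteq Z$ and, for each $1\le j\le J$, a partition of $S^*$ into at most $j^4$ sets, called atoms of level $j$, with the following properties. Write $\lambda_x=\Pr(x\in S^*)/q$.*

*(i) Every atom $A$ has $c(1_A)\le6$.*

*(ii) Each $\lambda_x\le1$, and $\sum_x\lambda_x\ge m/8$.*

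*(iii) Every nonempty $W\subseteq Z$ has $\Pr(W\subseteq S^*)\le q(q\sqrt n)^{\operatorname{rk}W-1}$.*

*(iv) Every subset $W$ of an atom of level $j$ satisfies $j|W|\le L\operatorname{rk}W$ and $\sum_{x\in W}\ln(1/\lambda_x)\le2L\operatorname{rk}W$.*

We take a Gaussian slab and remove a flat from it. Fix $x_0\in Z$, let $(\xi_0,\xi)$ be a standard Gaussian vector, and put

$$g(x)=\xi_0+\langle\xi,x-x_0\rangle/\sqrt D,\qquad S=\{x\in Z:0\le g(x)<q\}.$$

Cutting $[0,q)$ into $j^4$ equal intervals cuts $S$ into the *pieces* of level $j$.

We redefine $S$ and all pieces to be empty if $\|(\xi_0,\xi)\|_1>p^3$, or if some $g(x)$ with $x\in Z$ is within $p^{-4}$ of an endpoint of an interval. There are at most $2J^5$ endpoints, so this event has probability at most $p^{-2}\le q/100$. Every piece is now a difference of two tame units. The variance of $g(x)$ lies in $[1,2]$, so

$$q/4\le\Pr(x\in S)\le q. \tag{2}$$

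For affinely independent $x_1,\dots,x_k$, the covariance determinant of the values $g(x_i)$ is at least $D^{1-k}$ times the Gram determinant of $x_2-x_1,\dots,x_k-x_1$. The latter is a positive integer. Bounding the Gaussian density by its maximum proves (iii) for $S$, and hence for any subset of $S$. For $k=2$ it also shows that $x\ne y$ lie in a given piece of level $j$ with probability at most $q^2j^{-8}\sqrt{D/d(x,y)}$.

Take the vectors $e_x$ of Lemma 2.3. Let $\mathcal E(W)$ be the sum of $\langle e_x,e_y\rangle^2$ over ordered pairs of distinct points of $W$. The Cauchy–Schwarz inequality for the eigenvalues of the Gram matrix gives

$$|W|^2\le\operatorname{rk}W\,\big(|W|+\mathcal E(W)\big). \tag{3}$$

Since $B$ is spread, each $x\in Z$ has at most $m/N^2$ points within distance $D/256$. Therefore

$$\sum_{y\in Z\setminus\{x\}}\langle e_x,e_y\rangle^2\sqrt{D/d(x,y)}\le16\cdot2a+\sqrt n\,m/N^2\le33a.$$

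Put $s=m/a$, so that $qm=\kappa s$. We obtain

$$\mathbb E\sum_{S'\text{ piece of level }j}\mathcal E(S')\le33\kappa^2s/j^4. \tag{4}$$

*A first flat.* In each piece $S'$ of level $j$, take a $\tau$-core $W$ with $\tau=L/j\ge2$. From $|W|\ge\tau\operatorname{rk}W$ and (3) we get $\operatorname{rk}W\le2\mathcal E(S')/\tau^2$. Let $F_0$ be the smallest flat containing the cores of all levels. By Lemma 2.2 and (4),

$$\mathbb E\,\psi(F_0)\le\sum_j\frac{4j^2}{L^2}\cdot\frac{33\kappa^2s}{j^4}\le\frac{s}{5000}.$$

The first inequality in (iv) holds for every subset of a piece that avoids $F_0$.

*Enlarging the flat.* The list $\omega$ of all pieces takes finitely many values, and we discard those of probability zero. Choose flats $F(\omega)\supseteq F_0(\omega)$ that jointly minimize

$$L\,\mathbb E\,\psi(F)+q\sum_{x\in Z}\chi(\lambda_x),\qquad\text{where }\lambda_x=\frac{\Pr(x\in S\setminus F)}q,\quad\chi(\lambda)=\lambda\ln\frac e\lambda . \tag{5}$$

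Put $S^*=S\setminus F$, and let the atoms be the nonempty sets $S'\setminus F$. On $[0,1]$ the function $\chi$ is concave and increasing, with $0\le\chi\le1$ and $\chi'(\lambda)=\ln(1/\lambda)$.

Enlarging a flat cannot increase the second term of (5). So each $F(\omega)$ is sharp by Lemma 2.2, and (i) follows from Lemma 2.1(b).

Let $\omega$ have probability $\pi$, and let $W\subseteq S^*(\omega)$. Replace $F(\omega)$ by $\operatorname{cl}(F(\omega)\cup W)$. The first term of (5) grows by at most $2L\pi\operatorname{rk}W$. Each $\lambda_x$ with $x\in W$ drops by $\pi/q$, so by concavity the second term drops by at least $\pi\sum_{x\in W}\ln(1/\lambda_x)$. Minimality gives the second inequality in (iv).

Finally, comparison with the choice $F=F_0$ gives $\mathbb E\operatorname{rk}F\le s/5000+qm/L=s/2500$. By (2), (3), (4) with $j=1$, and Cauchy–Schwarz,

$$\mathbb E|S\cap F|\le\Big(\frac s{2500}\cdot34\kappa^2s\Big)^{1/2}\le\frac{qm}8 .$$

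Since $\mathbb E|S|\ge qm/4$, this proves (ii). ◇

Let $P_t$ be a random function on $Z$ whose values are independent Poisson variables with means $t\lambda_x$. We show that a sum of random atoms imitates $P_t$. The argument is in the spirit of Wyner's soft covering [15].

**Claim 3:** $\sum_{j=1}^J\mathbb E\,c(P_{2^{-j}})=O(a/\log p)$.

Points with $\lambda_x=0$ lie in no atom and can be ignored. Define a process $V_t$ for $t_0=2^{-J}\le t\le1$, starting from $V_{t_0}=P_{t_0}$. During the interval $(2^{-j},2^{1-j}]$, each function $1_A$ is added at the times of an independent Poisson process of rate

$$\nu_j(A)=\Pr(A\text{ is an atom of level }j)/q.$$

The total rate is at most $j^4/q$, and $\sum_{A\ni x}\nu_j(A)=\lambda_x$. So $V_t$ and $P_t$ have the same one-point marginals. The relative entropy of the law of $V_t$ with respect to that of $P_t$ is therefore $\Delta(t)=H(P_t)-H(V_t)$, where $H$ is entropy in nats. We have $\Delta(t_0)=0$.

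Let $\pi_t$ be the law of $V_t$. Inside the $j$-th interval, the forward equations give

$$\frac{d}{dt}H(V_t)=\sum_A\nu_j(A)\,\mathbb E\ln\frac{\pi_t(V_t)}{\pi_t(V_t+1_A)},\qquad
\frac{d}{dt}H(P_t)=\sum_x\lambda_x\,\mathbb E\ln\frac{V_t(x)+1}{t\lambda_x}.$$

Termwise differentiation is justified because $\pi_t$ lies between fixed positive multiples of $\pi_{t_0}$ and $\pi_1$. Indeed, $|\ln\pi_t(v)|$ then grows at most quadratically in $v$, and $\pi_1$ has all moments. Subtracting and applying Jensen's inequality, we get

$$\Delta'(t)=\sum_A\nu_j(A)\,\mathbb E\ln\Big(\frac{\pi_t(V_t+1_A)}{\pi_t(V_t)}\prod_{x\in A}\frac{V_t(x)+1}{t\lambda_x}\Big)\le\sum_A\nu_j(A)\ln\mathbb E\prod_{x\in A}\frac{V_t(x)}{t\lambda_x}. \tag{6}$$

By the moment formula for Poisson processes, $\mathbb E\prod_{x\in A}V_t(x)$ is the sum, over all partitions of $A$, of the products of $\gamma(W)$ over the classes $W$. Here $\gamma(\{x\})=t\lambda_x$. For $|W|\ge2$, $\gamma(W)$ is the expected number of atoms containing $W$ that were added by time $t$. The last logarithm in (6) is consequently at most

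$$\sum_{W\subseteq A,\ |W|\ge2}\gamma(W)\prod_{x\in W}\frac1{t\lambda_x}. \tag{7}$$

Consider the terms with $\operatorname{rk}W=k$, where $k\ge2$.

- By (iii), $\gamma(W)\le(q\sqrt n)^{k-1}$.
- By (iv) and $t>2^{-j}$, the product is at most $e^{3Lk}$.
- By (iv), $|A|\le LN$, and a flat of rank $k$ contains at most $Lk$ points of $A$. Choosing first a basis of $W$ shows that there are at most $(LN)^k2^{Lk}$ such terms.

Put $G=LNe^{4L}\le m^{0.12}$. Since $Gq\sqrt n\le1/2$, the sum (7) is at most $2G^2q\sqrt n$. Integrating (6) gives

$$\Delta(t)\le2G^2\sqrt n\sum_jj^42^{-j}=O(m^{1/4}).$$

We now use Marton's inequality [13]. It states that a law of relative entropy $\Delta$ with respect to a product of $m$ measures can be coupled with that product so that the expected number of differing coordinates is at most $\sqrt{m\Delta/2}$. Here this number is $O(m^{5/8})$. Since $\mathbb E(V_t(x)-P_t(x))^2\le4$, Cauchy–Schwarz gives $\mathbb E\|V_t-P_t\|_1=O(m^{13/16})$.

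Use vertex units for this difference and for $V_{t_0}$, and use (i) for the atoms. Then

$$\mathbb E\,c(P_{2^{-j}})\le O(m^{13/16})+2^{-J}m+\frac6q\sum_{i>j}i^42^{-i}.$$

The sum over $j\le J$ is $O(m/N^2+1/q)=O(a/\log p)$. ◇

The targets have played no role so far. They enter through a random self-reduction.

**Claim 4:** *There is a block $h$ of $O(a/\log p)$ tame units, with coefficients $\pm2^e$ for $0\le e\le J$, such that $fh\ge0$ on $Z$ and $h\ne0$ on at least $m/32$ points of $Z$.*

Let $Q_0$ have the law of $P_1$. For $j=1,\dots,J$, split $Q_{j-1}=Q_j+Q_j'$ by tossing a fair coin for each unit of mass. Then $Q_j$ and $Q_j'$ are independent copies of $P_{2^{-j}}$. Iterating the identity $Q_{j-1}=(Q_j'-Q_j)+2Q_j$ gives

$$fQ_0=\sum_{j=1}^J2^{j-1}f\,(Q_j'-Q_j)+2^JfQ_J. \tag{8}$$

The values of $Q_j'-Q_j$ are independent and symmetric. Multiplying them by the signs $f$ does not change their joint law, whatever $f$ is. Hence

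$$\mathbb E\,c\big(f(Q_j'-Q_j)\big)\le2\,\mathbb E\,c(P_{2^{-j}}).$$

Also $\mathbb E\,c(fQ_J)\le2^{-J}m$. By Claim 3, equation (8) writes $h=fQ_0$ as a block whose expected number of units is $O(a/\log p)$. Repeated units are counted separately.

We have $fh=Q_0\ge0$. The expected size of its support is $\sum_x(1-e^{-\lambda_x})\ge m/16$, so the support has at least $m/32$ points with probability at least $1/32$. By Markov's inequality, one such outcome uses at most $64$ times the expected number of units. ◇

**Claim 5:** *The rounds of Section 4.1 settle a spread part $B$ with $O(|B|/\log p)$ nonzero weights.*

Consider round $r$, and assume that $\operatorname{rk}R\le r$. After step 1, the flat $F$ is sharp by Lemma 2.2. If step 3 is reached, then $a(Z)\le\tau_i$. Take the block of Claim 4 and transform it with Lemma 2.1:

- replace each unit $T$ by $T-1_FT$;
- rewrite each resulting unit on $R$ with at most $r$ nonzero weights;
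- multiply each unit by the indicator of the subcube of Claim 1.

This multiplies the number of units by at most six. The block is unchanged on $Z$ and now vanishes on all other unsettled inputs. Each of its units has $r+O(\log^2N)=O(r)$ weights, because $r>\log|Z|\ge\frac13\log p$. Step 3 thus uses, over the whole round,

$$\sum_iO(r\tau_i/\log p)=O(b_r/\log p)$$

weights.

Next we check that the rank halves. Initially $\psi(F)\le r/8$. At the start of iteration $i$ we have $|R\setminus F|\le(31/32)^ib_r\le\theta^{2i}b_r$. The core then has rank at most $r\theta^i/400$. By Lemma 2.2, throughout the round,

$$\operatorname{rk}F\le\psi(F)\le\frac r8+\frac{2r}{400}\sum_{i\ge0}\theta^i<\frac r2 .$$

The round ends with $R\subseteq F$, so the assumption holds for the next round. After $O(\log N)$ rounds, $R$ is empty.

Four rounds after the start of round $r$, the unsettled points of $B$ lie in a flat of rank at most $r/16$. By the definition of $b_r$, at least $b_r$ points were settled during these four rounds. Hence $\sum_rb_r\le4|B|$.

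Step 2 uses $O(|B|\log N/N^3)$ vertex units in all. They have $O(|B|/N)=O(|B|/\log p)$ weights. ◇

The single points of Claim 1 cost $O(p/N)$ weights, so the whole network has $O(p/\log p)$ nonzero weights. There are at most $p$ blocks, and $\Lambda=p^{O(1)}$ in (1), so the output weights have the stated form. Each nonzero weight is specified by its two endpoints and its value, or by its sign and exponent in place of the value. This takes $O(\log p)$ bits per weight. □

### 4.4 Variants

Only Claim 1 needs $p$ to be quasi-polynomial in $n$. If $X$ is itself spread, it can be taken as the only part, and Theorem 4.1 holds for $p\ge(n+1)^C$. This covers every task of that size whose largest Hamming distance is less than $256$ times its smallest.

The saving in weights does not require extra units. Since $r\ge\frac13\log p$ in step 3, the count in Claim 5 shows that the hidden layer is no wider, up to a constant factor, than the example of Section 4.2 requires.

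## 5 Lower bounds on network size

The standard counting argument of Baum and Haussler [5] shows that Theorem 4.1 is tight for each set of inputs.

**Proposition 5.1** *Let $X$ be any set of $p\ge\max(n,2)$ binary inputs. At most $2^{p/2}$ of the $2^p$ tasks on $X$ can be performed by feedforward threshold networks, of any depth, with at most $p/(8\log(p+1))$ nonzero weights.*

PROOF Let $w$ be the integer part of this bound. At most $w+1$ units influence the output. Once they are ordered topologically, there are at most $(w+1)(N+w)$ positions for a weight. So there are at most $(p+1)^{3w}$ choices for the set of nonzero positions.

A unit with $k$ weights realizes at most $(p+1)^k$ dichotomies of $p$ given vectors. Applying this unit by unit, each choice of positions yields at most $(p+1)^w$ tasks. The total is at most $(p+1)^{4w}\le2^{p/2}$. □

Under any fixed encoding, fewer than $2^{p/2+1}$ tasks have a description of at most $p/2$ bits. The bound of $O(p)$ bits is thus tight as well.

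Some condition relating $p$ to $n$ is necessary. If the origin is negative and the $n$ unit vectors are positive, every coordinate must be read, which takes $p-1$ weights. Hence the linear order in Theorem 3.1 cannot be improved over all binary tasks.

## 6 Concluding remarks

For $p\ge2^{C\log^3(n+1)}$, the hardest tasks on any set of $p$ binary inputs need $\Theta(p/\log p)$ nonzero weights and $\Theta(p)$ bits. A single hidden layer attains both bounds, so further layers save at most a constant factor on such tasks.

Two questions remain open. The first is whether $p\ge n^C$ suffices for all sets of inputs, as it does for spread ones. The second concerns running time. SLAB relies on exhaustive search and has very large constants, and we do not know whether its bounds can be reached in polynomial time, as those of CHOP are.
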